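# Which Matching Method Is the Tailored Loss? Full Matching and Lost Mass in Direct Bias-Correction Term Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study asks what direct bias-correction term estimation does when its model overfits. Kato (2025) singles out two specifications that balance covariates automatically: linear models with the squared loss, and logistic models with the tailored loss. The first contains nearest neighbor matching. We show that the counterpart of the second is optimal full matching. When the log-odds range over $L$-Lipschitz functions and $L\to\infty$, the tailored loss finds the optimal matched sets but assigns them the wrong weights. For every sample with distinct covariates and every $L>0$, the weights in each treatment group sum to less than the sample size. We give an exact formula for the lost mass and determine its order in every covariate dimension $K$. For a positive treatment effect and a growing $L$, the weighting estimator of the average treatment effect (ATE) is consistent if and only if $L=o(n^{1/K})$. It is $\sqrt n$-consistent if and only if $K=1$ and $L=O(n^{1/4})$. Normalizing the weights does not remove the bias in general. We propose an explicit correction that does, and that converges to the full matching estimator.

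## 1 Introduction

We consider weights for ATE estimation that are fitted by minimizing a Bregman divergence. Our interest is in whether their automatic balancing property protects the ATE estimator from overfitting.

### 1.1 Bias correction, balancing, and matching

We observe $n$ i.i.d. copies $(X_i,D_i,Y_i)$ of covariates $X\in\mathbb R^K$, a treatment $D\in\{1,0\}$, and an outcome $Y=Y(D)$. Write
$$e_0(x)=P(D=1\mid X=x),\qquad \mu_0(d,x)=\mathbb E[Y(d)\mid X=x],\qquad \tau_0(x)=\mu_0(1,x)-\mu_0(0,x).$$
The ATE is $\tau_0=\mathbb E[\tau_0(X)]$. Let $\mathcal G_d=\{i: D_i=d\}$ and $s_i=2D_i-1$. The inverse probability weighting (IPW) estimator and its augmented version (AIPW) both require an estimate of the bias-correction term
$$h_0(D,X)=\frac{D}{e_0(X)}-\frac{1-D}{1-e_0(X)}.$$

Kato (2025) estimates $h_0$ by Bregman divergence minimization and compares two specifications whose first-order conditions are balancing equations.

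- **Linear models and the squared loss.** This is Riesz regression. It balances each treatment group against the whole sample.
- **Logistic models and the tailored loss** of Zhao (2019). This balances the two groups against each other, as in Imai and Ratkovic (2014).

Kato finds that neither specification dominates, and counts in favor of the first that it includes nearest neighbor (NN) matching; see also Lin et al. (2023). One exact form of this connection follows from Kallus (2020) and Armstrong and Kolesár (2021). If $h(1,\cdot)$ and $h(0,\cdot)$ range over $L$-Lipschitz functions, the squared-loss weights tend to the one-neighbor matching weights as $L\to\infty$. These weights are inconsistent for $h_0$, but they still estimate the ATE consistently.

This leaves a question about the second specification. *Which matching method does the tailored loss produce, and is overfitting equally harmless for it?*

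### 1.2 Our contributions

We make four contributions.

First, we show that the tailored loss over Lipschitz log-odds computes a fractional full matching, which converges to the optimal full matching of Rosenbaum (1991) (Theorem 2.2).

Second, we show that the fitted weights always lose mass, and we identify where it is lost (Theorem 3.1). We also prove that both these weights and the full matching weights are dominated by the NN weights, in the sense of majorization, in every sample (Theorem 3.2).

Third, we obtain matching upper and lower bounds for the lost mass and the resulting bias, in every dimension and however large $L$ is (Theorems 4.1 and 4.2). A bias of the same order can survive normalization (Proposition 4.3), and mass is also lost in Hölder models of arbitrarily high smoothness (Proposition 4.4).

Fourth, we restore the lost mass by an explicit formula. For $L\le n^{1/K}$, this divides the order of the bias by $L$ (Theorem 5.1 and Table 1).

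**Table 1.** Bias of the IPW estimator for $1\ll L\le n^{1/K}$. For larger $L$, replace $L$ by $n^{1/K}$.

| Dimension | Tailored weights (exact order) | Restored weights (upper bound) |
|---|---|---|
| $K=1$ | $L^{2/3}n^{-2/3}$ | $L^{-1/3}n^{-2/3}$ |
| $K=2$ | $Ln^{-1/2}\sqrt{1+\log(\sqrt n/L)}$ | $n^{-1/2}\sqrt{1+\log(\sqrt n/L)}$ |
| $K\ge3$ | $Ln^{-1/K}$ | $n^{-1/K}$ |

It is known that balancing the groups against each other is weaker than balancing each against the sample (Chan et al., 2016), and that the difference matters under misspecification (Fan et al., 2023). Our bias arises in a correctly specified model. The closest bias analysis is that of Zhao (2019), who gives an upper bound for normalized weights and, for the ATE, assumes a constant effect. The error bounds in Kato (2025) concern $h_0$ and assume a generator with bounded second derivative, which excludes the tailored loss. We are not aware of an earlier lower bound for the overfitting bias of this loss, or of an earlier connection between it and full matching.

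Slow rates of minimum contrast estimators over large classes go back to Birgé and Massart (1993). We show that, under the tailored loss, such a rate passes into the ATE estimator even when both outcome regressions are constant. In that case the squared loss has no bias at all.

## 2 The tailored loss and full matching

In Sections 2 and 3, the sample is fixed. We assume that both groups are nonempty, that the $X_i$ are distinct, and that each unit $i$ has a unique nearest neighbor $\nu(i)$ in the other group. Put
$$r_{ij}=\|X_i-X_j\|,\qquad r_i=r_{i\nu(i)},\qquad N_i=\#\{k:\nu(k)=i\}.$$
The NN matching weight of unit $i$ is $1+N_i$. In double sums, $i$ ranges over $\mathcal G_1$ and $j$ over $\mathcal G_0$. The proofs for both sections are in Appendix A.

### 2.1 Empirical Bregman divergence minimization

Let $\Lambda(t)=1/(1+\exp(-t))$, and model the propensity score as $\Lambda\circ f$. The tailored loss has generator $g^{\rm TL}(h)=(|h|-1)\log(|h|-1)-|h|$. Up to a constant, its empirical Bregman divergence is
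$$\widehat R(f)=\frac1n\sum_{i=1}^n\Big(\exp\big(-s_if(X_i)\big)-s_if(X_i)\Big).$$
For $L>0$, let $\mathcal F_L$ be the class of $L$-Lipschitz functions, and let $\widehat f$ minimize $\widehat R$ over $\mathcal F_L$. Define
$$\widehat f_i=\widehat f(X_i),\qquad \widehat e_i=\Lambda(\widehat f_i),\qquad w_i=1+\exp(-s_i\widehat f_i).$$
Thus $w_i=1/\widehat e_i$ for a treated unit and $w_j=1/(1-\widehat e_j)$ for a control. The estimated bias-correction term is $s_iw_i$, and the IPW estimator is
$$\widehat\tau=\frac1n\sum_{i=1}^ns_iw_iY_i.$$

**Lemma 2.1.** *The fitted values exist and are unique, and the two groups have the same total weight. Let $\pi$ minimize $\sum_{i,j}\pi_{ij}r_{ij}$ among nonnegative matrices with row sums $w_i$ and column sums $w_j$. Then*
$$\pi_{ij}>0\quad\Longrightarrow\quad \widehat f_i-\widehat f_j=Lr_{ij}.\tag{1}$$

We fix such a transport plan $\pi$, chosen without using the outcomes, and write
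$$W=W(L)=\frac1n\sum_{i,j}\pi_{ij}r_{ij}.$$

### 2.2 The limit of vanishing regularization

A *full matching* partitions the sample into sets, each consisting of one unit from one group and at least one unit from the other. We identify it with the $0$–$1$ matrix of treated–control pairs that share a set. It is *optimal* if the sum of $r_{ij}$ over these pairs is minimal. A unit $i$ in the matched set $S$ receives the ATE weight
$$w_i^{\rm FM}=|S|\,/\,|S\cap\mathcal G_{D_i}|.$$

**Theorem 2.2 (Full matching).** *As $L\to\infty$, the plan $\pi$ stays bounded, and each of its limit points is a convex combination of optimal full matchings. If the optimal full matching is unique, then $\pi$ converges to it and*
$$w_i\to k_i,$$
*where $k_i$ is the number of units from the other group in the matched set of $i$. Uniqueness holds almost surely if $K\ge2$ and $X$ has a density.*

The limit $k_i$ is not $w_i^{\rm FM}$. In a set with one treated unit and $k$ controls, full matching gives the treated unit weight $k+1$ and each control weight $1+1/k$. The tailored loss gives them $k$ and $1$. The groups remain balanced, but each loses one unit of mass per matched set.

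## 3 Automatic covariate balancing and lost mass

### 3.1 An exact formula

Define the *lost mass* $\Delta$ by
$$\sum_{i\in\mathcal G_1}w_i=\sum_{j\in\mathcal G_0}w_j=n(1-\Delta).$$
If $Y=\tau_0D$, then $\widehat\tau=(1-\Delta)\tau_0$. Under the squared loss, each group has its own intercept, and the corresponding quantity is zero.

To restore the mass, let every unit distribute one unit of weight among its partners in proportion to $\pi$. This defines the *restored weights*
$$\widetilde w_i=1+\sum_{j\in\mathcal G_0}\frac{\pi_{ij}}{w_j}\quad(i\in\mathcal G_1),\qquad \widetilde w_j=1+\sum_{i\in\mathcal G_1}\frac{\pi_{ij}}{w_i}\quad(j\in\mathcal G_0).$$
When the optimal full matching is unique, Theorem 2.2 gives $\widetilde w_i\to w_i^{\rm FM}$ as $L\to\infty$.

**Theorem 3.1 (Lost mass).** *The following hold for every $L>0$ and $d\in\{1,0\}$.*

*(i) The restored weights in $\mathcal G_d$ sum to $n$, and*
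$$\sup_{u\in\mathcal F_1}\Big|\frac1n\sum_{i\in\mathcal G_d}\widetilde w_iu(X_i)-\frac1n\sum_{i=1}^nu(X_i)\Big|\le W.$$

*(ii) Every unit satisfies $0<\widetilde w_i-w_i\le1$, and*
$$\Delta=\frac1n\sum_{i\in\mathcal G_d}(\widetilde w_i-w_i)=\frac1n\sum_{i,j}\pi_{ij}(\widehat e_i-\widehat e_j)=\frac1n\sum_{i,j}\pi_{ij}\frac{1-\exp(-Lr_{ij})}{w_iw_j}>0.\tag{2}$$

By (1), the fit separates the log-odds of matched units as far as the model permits. Formula (2) shows that each such separation removes mass, so these errors never cancel.

### 3.2 Comparison with nearest neighbor matching

**Theorem 3.2 (Dispersion of the weights).** *Let $d\in\{1,0\}$.*

*(i) For every $L>0$ and every nondecreasing convex $\varphi$,*
$$\sum_{i\in\mathcal G_d}\varphi(w_i)\le\sum_{i\in\mathcal G_d}\varphi(1+N_i).$$

*(ii) For every optimal full matching and every convex $\varphi$,*
$$\sum_{i\in\mathcal G_d}\varphi(w_i^{\rm FM})\le\sum_{i\in\mathcal G_d}\varphi(1+N_i).$$

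Part (i) controls the variance uniformly in $L$, and lets us analyze the estimator without bounding or clipping the model. Part (ii) implies that optimal full matching never has a larger conditional variance than one-neighbor matching when the noise variance is constant within each group. Sävje et al. (2021) report a corresponding ordering of standard errors in simulations.

## 4 Estimation error analysis

### 4.1 Lipschitz models

**Assumption 4.1.** $X$ has a density on $[0,1]^K$ that is bounded above and away from zero. The log-odds $f_0=\Lambda^{-1}\circ e_0$ is $L_0$-Lipschitz. The radius $L=L_n$ is deterministic and satisfies $L_n\ge\max\{1,2L_0\}$.

**Assumption 4.2.** $(Y(1),Y(0))$ is independent of $D$ given $X$. Each $\mu_0(d,\cdot)$ is Lipschitz, and $\sigma^2(d,x)=\mathrm{Var}(Y(d)\mid X=x)$ is bounded.

For $0<\ell\le1$, define
$$\rho(\ell)=\begin{cases}\ell^{2/3},&K=1,\\ \ell\sqrt{1+\log(1/\ell)},&K=2,\\ \ell,&K\ge3,\end{cases}$$
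and put
$$\ell_n=\min\{1,L_nn^{-1/K}\},\qquad\rho_n=\rho(\ell_n),\qquad b_n=\frac{\rho_n}{\min\{L_n,n^{1/K}\}}.$$
We write $A_n\asymp_p a_n$ if $A_n>0$ with probability tending to one and both $A_n/a_n$ and $a_n/A_n$ are $O_p(1)$. On the exponentially unlikely event that a group is empty, we set all quantities that depend on the fit or on the neighbors to zero.

**Theorem 4.1 (Order of the lost mass).** *Under Assumption 4.1,*
$$\Delta\asymp_p\rho_n.$$
*Moreover, $\mathbb E[\Delta]\le C\rho_n$ and $\mathbb E[W]\le Cb_n$ for all large $n$, where $C$ does not depend on the sequence $L_n$.*

The proof is in Appendix D. Appendix E proves the remaining results.

**Theorem 4.2 (Error of the IPW estimator).** *Under Assumptions 4.1 and 4.2,*
$$\widehat\tau-\tau_0=-\frac1n\sum_{i\in\mathcal G_1}(\widetilde w_i-w_i)\tau_0(X_i)+O_p(n^{-1/2}+b_n).\tag{3}$$
*Suppose also that $\inf_x\tau_0(x)>0$ and $L_n\to\infty$. Then:*

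*(i) $\tau_0-\widehat\tau\asymp_p\rho_n$ whenever $\sqrt n\rho_n\to\infty$;*

*(ii) $\widehat\tau$ is consistent if and only if $L_n=o(n^{1/K})$;*

*(iii) $\widehat\tau-\tau_0=O_p(n^{-1/2})$ if and only if $K=1$ and $L_n=O(n^{1/4})$.*

*If both outcome regressions are constant, the condition $L_n\to\infty$ can be dropped.*

### 4.2 Normalized weights

The normalized estimator $\widehat\tau/(1-\Delta)$ cancels the leading term in (3) when the effect is constant. With heterogeneous effects it need not, because different regions lose different shares of their mass. Let $\bar\tau_n=n^{-1}\sum_i\tau_0(X_i)=\tau_0+O_p(n^{-1/2})$.

**Proposition 4.3.** *For every $K$, there exist a constant $c>0$ and a distribution such that, for every sequence $L_n\to\infty$,*
$$\liminf_{n\to\infty}P\Big(\frac{\widehat\tau}{1-\Delta}\le\bar\tau_n-c\rho_n\Big)\ge\frac34.$$
*The covariates are uniform on each of two cubes, and the propensity score and potential outcomes are constant on each cube.*

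### 4.3 Smoother models

The connection with matching uses the Lipschitz model, but the loss of mass does not. Let $\mathcal F_L^\beta$ be the Hölder ball on $[0,1]^K$. Its members have all derivatives of order less than $\beta$, and the Hölder quotients of the highest ones, bounded by $L$.

**Proposition 4.4.** *Let $X$ be as in Assumption 4.1, let $e_0\equiv1/2$, and let $\beta>K/2$. Minimize $\widehat R$ over $\mathcal F^\beta_{L_n}$ with $L_n\ge1$, and put*
$$\rho_{n,\beta}=\big(L_n^{K/\beta}/n\big)^{2\beta/(2\beta+K)}.$$
*If $\rho_{n,\beta}=o(n^{-2\beta/(4\beta+K)})$, then the groups have the same total weight with probability tending to one, and $\Delta\asymp_p\rho_{n,\beta}$.*

Since $2\beta/(4\beta+K)<1/2$, this range includes radii for which $\sqrt n\rho_{n,\beta}\to\infty$. Undersmoothing can therefore destroy $\sqrt n$-consistency for every such $\beta$, even in a randomized experiment with $Y=\tau_0D$.

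## 5 The AIPW estimator with restored weights

Let $\widehat\mu$ be any estimator of $\mu_0$, possibly fitted on the same sample, and define
$$\widetilde\tau=\frac1n\sum_{i=1}^n\Big(s_i\widetilde w_i\big(Y_i-\widehat\mu(D_i,X_i)\big)+\widehat\mu(1,X_i)-\widehat\mu(0,X_i)\Big).$$
The choice $\widehat\mu=0$ gives the IPW estimator with restored weights. As in the bias-corrected matching of Abadie and Imbens (2011), we measure the error of $\widehat\mu$ through its increments. Let $\zeta_n$ be the larger of the Lipschitz constants of $\widehat\mu(d,\cdot)-\mu_0(d,\cdot)$, $d\in\{1,0\}$.

**Theorem 5.1.** *Under Assumptions 4.1 and 4.2,*
$$\widetilde\tau-\tau_0=O_p(n^{-1/2})+\zeta_nO_p(b_n).$$
*This bound remains valid if $L_n$ is replaced by any larger radius chosen from the covariates and treatments. If the radius is $L_n=o(n^{1/K})$ and $\zeta_nb_n=o_p(n^{-1/2})$, then $\sqrt n(\widetilde\tau-\tau_0)\xrightarrow{\rm d}\mathcal N(0,V^*)$, where*
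$$V^*=\mathbb E\Big[\frac{\sigma^2(1,X)}{e_0(X)}+\frac{\sigma^2(0,X)}{1-e_0(X)}+(\tau_0(X)-\tau_0)^2\Big]$$
*is the efficiency bound.*

With $\widehat\mu=0$, the restored estimator is consistent for every admissible $L_n$. For $K=1$, it is efficient whenever $L_n=o(n)$, whereas $\widehat\tau$ loses the $\sqrt n$ rate beyond $L_n\asymp n^{1/4}$. For $K=2$, it attains the $\sqrt n$ rate when $L_n\ge\sqrt n$. For $K\ge3$, its error is $O_p(n^{-1/K})$ for every admissible radius.

## 6 Conclusion

This study identified optimal full matching as the matching counterpart of the tailored loss. The connection shows that the two automatically balancing specifications respond differently to overfitting. The squared loss preserves the mass of each group, while the tailored loss loses an amount whose order we determined. The transport plan associated with the fit suffices to restore it. We have not determined the leading constants, and our result for smoother models covers only balanced experiments and a restricted range of radii.

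## A Proofs of the finite-sample results

### A.1 Proof of Lemma 2.1

By Lipschitz extension, the feasible vectors of fitted values form the closed convex set $\{|f_i-f_k|\le Lr_{ik}\text{ for all }i,k\}$. The coordinates of such a vector differ by bounded amounts. If they all tend to $+\infty$, the exponential term of a control dominates the linear terms. If they all tend to $-\infty$, that of a treated unit does. Hence the strictly convex objective has a unique minimizer.

The first-order condition says that $\widehat f$ maximizes $\sum_is_iw_if(X_i)$ over $f\in\mathcal F_L$. Adding constants to $f$ shows that $\sum_is_iw_i=0$. By Kantorovich–Rubinstein duality, the maximum equals $L\sum_{i,j}\pi_{ij}r_{ij}$. Therefore
$$\sum_{i,j}\pi_{ij}\big(Lr_{ij}-\widehat f_i+\widehat f_j\big)=0.$$
Every term is nonnegative, which proves (1). ∎

### A.2 Proof of Theorem 3.1

We treat $d=1$; the other case is symmetric. Since $\sum_i\pi_{ij}/w_j=1$, every function $u$ satisfies
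$$\sum_{i\in\mathcal G_1}\widetilde w_iu(X_i)-\sum_{i=1}^nu(X_i)=\sum_{i,j}\frac{\pi_{ij}}{w_j}\big(u(X_i)-u(X_j)\big).$$
Together with $w_j\ge1$, this proves (i). The bound $w_j\ge1$ also gives $\widetilde w_i\le1+w_i$. Next, using $\sum_j\pi_{ij}=w_i$,
$$\widetilde w_i-w_i=\sum_j\pi_{ij}\Big(\frac1{w_i}+\frac1{w_j}-1\Big)=\sum_j\pi_{ij}(\widehat e_i-\widehat e_j).\tag{4}$$
For a control, the same calculation gives $\widetilde w_j-w_j=\sum_i\pi_{ij}(\widehat e_i-\widehat e_j)$. On the support of $\pi$, (1) yields
$$\widehat e_i-\widehat e_j=\widehat e_i(1-\widehat e_j)\big(1-\exp(\widehat f_j-\widehat f_i)\big)=\frac{1-\exp(-Lr_{ij})}{w_iw_j}>0.$$
Summing (4) proves (ii). ∎

### A.3 Proof of Theorem 2.2

Consider the linear program
$$\min\sum_{i,j}\pi_{ij}r_{ij}\quad\text{s.t.}\quad\pi\ge0,\quad\sum_j\pi_{ij}\ge1,\quad\sum_i\pi_{ij}\ge1.\tag{5}$$
Its optimal face is bounded because $r_{ij}>0$, and has integer vertices by total unimodularity. An integer optimum has no entry above one. It also has no edge whose endpoints both have degree at least two, since that edge could be deleted. It is therefore a full matching. As every full matching is feasible, the optimal face is the convex hull of the optimal full matchings.

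The dual of (5) maximizes $\sum_ku_k$ subject to $u\ge0$ and $u_i+u_j\le r_{ij}$. The fitted plan is feasible for (5), and Theorem 3.1 bounds its total mass by $n$. Put $u_k=s_k\widehat f_k/L$. Then $u_i+u_j\le r_{ij}$, with equality on the support of $\pi$. Also $u_k\ge-(\log n)/L$, because $w_k\le n$. Thus $u$ stays bounded as $L\to\infty$.

Along any convergent subsequence of $(\pi,u)$, the limit of $u$ is dual feasible and tight on the support of the limiting plan. If the limit of $u_k$ is positive, then $w_k=1+\exp(-Lu_k)\to1$. These are the complementary slackness conditions, so the limiting plan solves (5). Taking row and column sums gives the claim about $w_i$.

Finally, the cost difference of two distinct full matchings is a nontrivial signed sum of the $\|X_i-X_j\|$. For $K\ge2$, it is real analytic on the connected open set of configurations with distinct points. It is not identically zero, since its continuous extension is not differentiable where exactly one pair appearing in the sum coincides. Its zero set is therefore Lebesgue null. ∎

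### A.4 Proof of Theorem 3.2

We again treat $d=1$.

(i) Fix $t\in\mathbb R$ and let $S=\{i\in\mathcal G_1:w_i>t\}$. If $i\in S$ and $\pi_{ij}>0$, then
$$\widehat f_{\nu(j)}\le\widehat f_j+Lr_j\le\widehat f_j+Lr_{ij}=\widehat f_i.$$
Thus $w_{\nu(j)}\ge w_i$, and so $\nu(j)\in S$. It follows that
$$\sum_{i\in S}(w_i-1)\le\sum_{i\in S}(\widetilde w_i-1)=\sum_j\sum_{i\in S}\frac{\pi_{ij}}{w_j}\le\#\{j:\nu(j)\in S\}=\sum_{i\in S}N_i.$$
Hence $\sum_{\mathcal G_1}(w_i-t)_+\le\sum_{\mathcal G_1}(1+N_i-t)_+$ for every $t$. On a finite set, a nondecreasing convex function is a constant plus a nonnegative combination of such hinge functions. This proves (i).

(ii) If $k_i\ge2$, every partner $j$ of $i$ has $\nu(j)=i$. Otherwise, replacing the edge $(i,j)$ by $(\nu(j),j)$ would lower the cost in (5). Put $z_i=w_i^{\rm FM}-1$. Then $z_i=k_i\le N_i$ if $k_i\ge2$, and $0<z_i\le1$ otherwise. Therefore
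$$\sum_{\mathcal G_1}(z_i-t)_+\le\sum_{\mathcal G_1}(N_i-t)_+$$
for $t\ge1$. Equality holds for $t\le0$, since both vectors sum to $|\mathcal G_0|$. On $[0,1]$, the left side is convex and the right side is affine, so the inequality holds there too. On a finite set, a convex function is an affine function plus a nonnegative combination of hinge functions. This proves (ii). ∎

## B Preliminary

Assumption 4.1 is in force in Appendices B–D. The constants $c,C>0$ depend only on the distribution and may change from line to line. Put
$$\alpha_i=\exp(-s_if_0(X_i)),\qquad\xi_i=h_0(D_i,X_i)=s_i(1+\alpha_i).$$
Then $c\le\alpha_i\le C$. Given the covariates, the $\xi_i$ are independent and centered, and $1\le|\xi_i|\le B$ for a constant $B$.

### B.1 Nearest neighbors

**Proposition B.1 (Abadie and Imbens, 2006, Lemma 3).** *Suppose that the data are i.i.d., that $X$ has compact convex support and a density bounded above and away from zero, and that $e_0$ is bounded away from $0$ and $1$. Then $\sup_n\mathbb E[N_1^q]<\infty$ for every $q>0$.*

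With Theorem 3.2(i), this gives
$$\mathbb E\Big[\sup_{L>0}\frac1n\sum_iw_i^4\Big]\le C.\tag{6}$$
The bound $P(r_1>t)\le(1-ct^K)^{n-1}$ for $t\le\sqrt K$ and a union bound give, respectively,
$$\mathbb E[r_1^2]\le Cn^{-2/K},\qquad P(0<r_1\le\eta n^{-1/K})\le C\eta^K.\tag{7}$$

### B.2 Lipschitz empirical processes

For $k\ge1$, let $\gamma(k)$ equal $k^{-1/2}$ if $K=1$, $\sqrt{(1+\log k)/k}$ if $K=2$, and $k^{-1/K}$ if $K\ge3$. The function $\gamma$ is nonincreasing, $k\gamma(k)$ is nondecreasing, and $\gamma(k)\ge k^{-1/2}$.

**Proposition B.2 (Ajtai et al., 1984; see Bobkov and Ledoux, 2021).** *Let $\lambda_k$ be the empirical measure of $k$ independent draws from a distribution $\lambda$ on $[0,1]^K$, and let $\mathcal W_1$ be the Wasserstein distance. Then $\mathbb E\mathcal W_1(\lambda_k,\lambda)\le C_K\gamma(k)$. If $\lambda$ is uniform, then also $\mathbb E\mathcal W_1(\lambda_k,\lambda)\ge c_K\gamma(k)$.*

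For a cube $Q\subset[0,1]^K$ with center $x_Q$, let $n_Q$ be the number of observations in $Q$, and define
$$S_Q=\sum_{X_i\in Q}\xi_i,\qquad Z_Q=\sup\Big\{\sum_{X_i\in Q}\xi_iu(X_i):u\in\mathcal F_1,\ u(x_Q)=0\Big\}.$$

**Lemma B.3.** *If $Q$ has side $a$ and $m=na^K\ge1$, then $\mathbb E[Z_Q]\le Cam\gamma(m)$. If $m$ is sufficiently large, then also $\mathbb E[Z_Q]\ge cam\gamma(m)$.*

*Proof.* By symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.4), replacing the $\xi_i$ by independent random signs changes $\mathbb E[Z_Q]$ by at most a constant factor in either direction. Rescaling $Q$ to the unit cube produces the factor $a$. For $k$ draws from $\lambda$, denote the resulting Rademacher average by $\mathfrak R_k$. Symmetrization and Kantorovich–Rubinstein duality give
$$\tfrac k2\,\mathbb E\mathcal W_1(\lambda_k,\lambda)\le\mathfrak R_k\le2k\,\mathbb E\mathcal W_1(\lambda_k,\lambda)+\sqrt{Kk}.$$
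For the upper bound, condition on $n_Q=k$, and use Proposition B.2, $k\gamma(k)\le(k+m)\gamma(m)$, and $\mathbb E[n_Q]\le Cm$.

For the lower bound, write the law of $X$ as a mixture with a uniform component of fixed positive weight. For large $m$, with probability at least $1/2$, at least $cm$ observations come from this component and fall in $Q$. By Jensen's inequality, dropping the other observations cannot increase the Rademacher average. Now apply the lower bound in Proposition B.2. ∎

## C Basic inequalities

Define the gain from fitting by
$$G(L)=\widehat R(f_0)-\min_{f\in\mathcal F_L}\widehat R(f).$$
It is nonnegative for $L\ge L_0$. Let $\Psi(t)=\exp(-t)-1+t$ and $\Gamma(t)=1-(1+t)\exp(-t)$. Both are nonnegative. For any function $u$, with $u_i=u(X_i)$,
$$\widehat R(f_0)-\widehat R(f_0+u)=\frac1n\sum_i\big(\xi_iu_i-\alpha_i\Psi(s_iu_i)\big).\tag{8}$$
Write $v=\widehat f-f_0$ and $v_i=v(X_i)$. Expanding around $\widehat f$ instead and using its first-order condition, we get
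$$G(L)=\frac1n\sum_is_iw_iv_i+\frac1n\sum_i\alpha_i\Gamma(s_iv_i)\ge\frac cn\sum_i\Gamma(s_iv_i).\tag{9}$$

**Lemma C.1.** *For all $L,L'>0$,*
$$G(L')-G(L)\le(L'-L)W(L).\tag{10}$$
*Consequently, $W$ is nonincreasing, and $LW(L)\le2G(L)$ for $L\ge2L_0$.*

*Proof.* For $f\in\mathcal F_{L'}$, convexity and (1) give
$$\widehat R(\widehat f)-\widehat R(f)\le\frac1n\sum_{i,j}\pi_{ij}\big(f(X_i)-f(X_j)-Lr_{ij}\big)\le(L'-L)W(L).$$
Adding (10) to the inequality with $L$ and $L'$ exchanged proves monotonicity. Taking $L'=L/2$ proves the last claim. ∎

**Lemma C.2.** *With $q_i=1-\exp(-Lr_i)$,*
$$\frac{\big(\sum_{i\in\mathcal G_1}\sqrt{q_i}\big)^2}{n\sum_{j\in\mathcal G_0}(1+N_j)^2}\le\Delta\le\min\{1,LW/4\}.$$

*Proof.* The upper bound follows from (1), (2), and $\Lambda'\le1/4$. For the lower bound, the Cauchy–Schwarz inequality and (2) give
$$\Big(\sum_{i\in\mathcal G_1}\sqrt{q_i}\Big)^2=\Big(\sum_{i,j}\pi_{ij}\frac{\sqrt{q_i}}{w_i}\Big)^2\le\sum_{i,j}\frac{\pi_{ij}q_i}{w_iw_j}\cdot\sum_{i,j}\frac{\pi_{ij}w_j}{w_i}\le n\Delta\sum_{j\in\mathcal G_0}w_j^2.$$
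Apply Theorem 3.2(i). ∎

## D Proof of Theorem 4.1

We first bound $G$ from both sides. Lemma C.1 transfers these bounds to $LW$, and a truncation argument transfers them to $\Delta$.

In D.1 and D.2, suppose that $\ell=Ln^{-1/K}\le1$. Put $m_*=\ell^{-2K/(K+2)}$, so that $1\le m_*\le n^{2/(K+2)}$. Partition $[0,1]^K$ into cells of side $a=1/\lfloor(n/m_*)^{1/K}\rfloor$. Then $m=na^K$ lies in $[m_*,2^Km_*]$, there are $n/m$ cells, and
$$La\asymp m^{-1/2},\qquad La\gamma(m)\asymp\rho(\ell),\qquad m^{-1}\le C\rho(\ell).\tag{11}$$

### D.1 Upper bounds

**Lemma D.1.** *We have $\mathbb E[G(L)]\le C\rho(\ell)$. Moreover, for all sufficiently large constants $M$, the variable $T_M=n^{-1}\sum_i|v_i|\,\mathbb 1[|v_i|>M]$ satisfies*
$$\mathbb E[T_M]\le CM\exp(-M)\rho(\ell)+C\exp(-cm).$$

*Proof.* Let $H(t)=\min\{t^2,|t|\}$, and choose $c_0>0$ such that $\alpha_i\Psi\ge c_0H$. Put $\kappa=\min\{c_0/4,1/2\}$. Call a nonempty cell *good* if $|S_Q|\le\kappa n_Q$, and *bad* otherwise.

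*Bad cells.* The definition of the weights and the Lipschitz constraint give
$$-\log w_i\le s_i\widehat f_i\le Lr_i+\log w_{\nu(i)}.$$
Since $\log^2w\le w$ for $w\ge1$,
$$\sum_i\widehat f_i^{\,2}\le3L^2\sum_ir_i^2+3\sum_i(1+N_i)w_i.$$
Proposition B.1, (6), and (7) now imply $\mathbb E[n^{-1}\sum_iv_i^2]\le C$.

By Hoeffding's inequality, given the covariates, a cell is bad with probability at most $2\exp(-cn_Q)$. The count $n_Q$ is binomial with mean of order $m$. Hence the expected fraction of observations in bad cells is at most $C\exp(-cm)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\Big[\frac1n\sum_{X_i\text{ in a bad cell}}|v_i|\Big]\le C\exp(-cm).\tag{12}$$

*Good cells.* The function $v$ is $2L$-Lipschitz. With $t=v(x_Q)$, we have $|v_i-t|\le La\sqrt K$ on $Q$. Because $H(x+y)\le4H(x)+4H(y)$, it follows that $H(v_i)\ge H(t)/4-KL^2a^2$. Therefore
$$\begin{aligned}\sum_{X_i\in Q}\big(\xi_iv_i-\alpha_i\Psi(s_iv_i)\big)&\le2LZ_Q+tS_Q-\kappa n_QH(t)+Cn_QL^2a^2\\&\le2LZ_Q+\frac{S_Q^2}{4\kappa n_Q}+Cn_QL^2a^2.\end{aligned}$$
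The last step completes the square if $|t|\le1$ and uses $|S_Q|\le\kappa n_Q$ if $|t|>1$.

Sum over the cells in (8), using $\mathbb E[S_Q^2/n_Q;\,n_Q\ge1]\le B^2$, Lemma B.3, and (12). By (11), this gives
$$\mathbb E[G(L)]\le C\big(La\gamma(m)+m^{-1}+L^2a^2+\exp(-cm)\big)\le C\rho(\ell).$$

*Large fitted values.* In a good cell, $|S_Q|\le n_Q/2$ and $1\le|\xi_i|\le B$, so each group has at least $n_Q/(4B)$ members there. By (11), the oscillation of $v$ on a cell is at most a constant $C_1$. Take $M\ge C_1+2$, and suppose that $z=\max_{X_i\in Q}|v_i|>M$.

All $v_i$ in $Q$ then have the same sign, so every member of one group satisfies $s_iv_i\le-(z-C_1)\le-2$. Since $\Gamma(t)\ge\exp(|t|)$ for $t\le-2$,
$$\sum_{X_i\in Q}|v_i|\le n_Qz\le CM\exp(-M)\sum_{X_i\in Q}\Gamma(s_iv_i).$$
Sum over such cells, and use (9), the bound on $\mathbb E[G(L)]$, and (12). ∎

### D.2 Lower bound for the gain

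**Lemma D.2.** *There is a constant $c_1>0$ such that $P\big(G(L_n)\ge c_1\rho(\ell_n)\big)\to1$ for every admissible sequence with $\ell_n\to0$.*

*Proof.* Define
$$\mathcal U=\{u\in\mathcal F_{\sqrt K}:\|u\|_\infty\le a\sqrt K/2\},\qquad Z=\sup_{u\in\mathcal U}\frac1n\sum_i\xi_iu(X_i).$$
Select every other cell in each coordinate direction. The selected cells make up at least a fraction $2^{-K}$ of all cells and are at distance at least $a$ from one another.

On each selected cell, choose a $1$-Lipschitz function that vanishes at its center. Together these form a $\sqrt K$-Lipschitz function bounded by $a\sqrt K/2$, which extends to a member of $\mathcal U$. Jensen's inequality, applied to the $\xi_i$ outside the selected cells, and Lemma B.3 give
$$\mathbb E[Z]\ge\frac1n\sum_{Q\text{ selected}}\mathbb E[Z_Q]\ge ca\gamma(m).$$
Changing one observation changes $Z$ by at most $Ca/n$, so $\mathrm{Var}(Z)\le Ca^2/n$ by the Efron–Stein inequality. Since $n\gamma(m)^2\ge n/m\to\infty$, we have $Z\ge ca\gamma(m)/2$ with probability tending to one.

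If $0<\theta\le1/(2\sqrt K)$ and $u\in\mathcal U$, then $f_0+\theta Lu\in\mathcal F_L$. On bounded intervals, $\Psi(t)\le Ct^2$. Thus (8) and (11) give, with probability tending to one,
$$G(L)\ge\theta LZ-C\theta^2/m\ge(c\theta-C\theta^2)\rho(\ell).$$
Choose a small constant $\theta$. ∎

### D.3 Completion of the proof

*Upper bounds.* If $L_n\le n^{1/K}$, Lemmas C.1, C.2, and D.1 give $\mathbb E[W]\le Cb_n$ and $\mathbb E[\Delta]\le C\rho_n$. If $L_n>n^{1/K}$, use $W(L_n)\le W(n^{1/K})$ and $\Delta\le1=\rho_n$.

It remains to prove $\rho_n/\Delta=O_p(1)$. By passing to subsequences, it suffices to consider two cases.

*Case 1: $\ell_n$ is bounded away from zero.* Fix $\eta\in(0,1)$. By (7) and Markov's inequality, with probability at least $1-C\eta^K-o(1)$, at least $cn$ treated units have $r_i>\eta n^{-1/K}$. These units have $q_i\ge\eta\ell_n/2$. Lemma C.2 and Proposition B.1 then give $\ell_n/\Delta=O_p(1)$.

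*Case 2: $\ell_n\to0$.* The function $\rho(\ell)/\sqrt\ell$ is nondecreasing, so
$$\rho(A\ell)\ge\sqrt A\,\rho(\ell)\qquad(A\ge1,\ A\ell\le1).\tag{13}$$
Fix $\epsilon>0$. By Lemma D.1, $G(L_n)\le C\rho_n/\epsilon$ with probability at least $1-\epsilon$. Choose $A>1$ such that $c_1\sqrt A\ge1+C/\epsilon$. Lemma D.2, applied to $AL_n$, and (10) show that
$$L_nW\ge\frac{G(AL_n)-G(L_n)}{A-1}\ge\frac{\rho_n}{A}\tag{14}$$
with probability at least $1-\epsilon-o(1)$.

Put $M'=M+\|f_0\|_\infty$. Integrating $\Lambda'$ over $[\widehat f_j,\widehat f_i]\cap[-M',M']$ gives, on the support of $\pi$,
$$\widehat e_i-\widehat e_j\ge\Lambda'(M')\Big(L_nr_{ij}-(\widehat f_i-M')_+-(-\widehat f_j-M')_+\Big).$$
Multiply by $\pi_{ij}/n$ and sum. A unit with $s_k\widehat f_k>M'$ has $w_k\le2$, $|v_k|>M$, and $s_k\widehat f_k-M'\le|v_k|$. Hence
$$\Delta\ge\Lambda'(M')(L_nW-2T_M).$$
In the present case $m\to\infty$, so $\exp(-cm)=o(\rho_n)$ by (11). By Lemma D.1, we can fix $M$ such that $2T_M\le\rho_n/(2A)$ with probability at least $1-\epsilon-o(1)$. Together with (14), this gives $\Delta\ge\Lambda'(M')\rho_n/(2A)$ with probability at least $1-2\epsilon-o(1)$. ∎

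## E Proofs of the remaining results

Let $\varepsilon_i=Y_i-\mu_0(D_i,X_i)$. Given all covariates and treatments, these variables are independent and centered, with bounded variances. By (6) and $\widetilde w_i\le w_i+1$,
$$\frac1n\sum_is_iw_i\varepsilon_i=O_p(n^{-1/2}),\qquad\frac1n\sum_is_i\widetilde w_i\varepsilon_i=O_p(n^{-1/2}).\tag{15}$$

### E.1 Proof of Theorem 4.2

Theorem 3.1(i) gives $n^{-1}\sum_is_i\widetilde w_i\mu_0(D_i,X_i)=\bar\tau_n+O(W)$. By (4) and its counterpart for controls,
$$\begin{aligned}\frac1n\sum_is_i(\widetilde w_i-w_i)\mu_0(D_i,X_i)&=\frac1n\sum_{i,j}\pi_{ij}(\widehat e_i-\widehat e_j)\big(\mu_0(1,X_i)-\mu_0(0,X_j)\big)\\&=\frac1n\sum_{i\in\mathcal G_1}(\widetilde w_i-w_i)\tau_0(X_i)+O(W).\end{aligned}$$
Subtracting, and using (15) and Theorem 4.1, proves (3).

By Theorem 3.1(ii), the average in (3) lies between $\Delta\inf_x\tau_0(x)$ and $\Delta\sup_x\tau_0(x)$. It is therefore $\asymp_p\rho_n$ when the effect is bounded below by a positive constant. If $L_n\to\infty$, then $b_n=o(\rho_n)$. If the outcome regressions are constant, both $O(W)$ terms vanish. Either condition gives (i).

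We always have $\widehat\tau-\tau_0=O_p(\rho_n+n^{-1/2})$. Applying (i) along subsequences shows that consistency is equivalent to $\rho_n\to0$, and that $\sqrt n$-consistency is equivalent to $\rho_n=O(n^{-1/2})$. The definition of $\rho_n$ turns these conditions into (ii) and (iii). ∎

### E.2 Proof of Proposition 4.3

Let $X$ fall with equal probability in two cubes $Q_1$ and $Q_2$, of sides $1$ and $\eta\le1/3$, and be uniform within each. Let $e_0=1/2$ on $Q_1$ and $e_0=\epsilon$ on $Q_2$. Set $Y(0)=0$ and $Y(1)=\mathbb 1[X\in Q_1]$. Place the cubes at distance $2(|\Lambda^{-1}(\epsilon)|+1+\sqrt K)$. We choose $\epsilon$ and $\eta$ below.

First fit each cube separately. Because the two groups have equal total weight, the fitted propensity scores in a cube cannot all lie strictly on one side of its treated fraction. With probability tending to one, all fitted log-odds are therefore bounded in absolute value by $|\Lambda^{-1}(\epsilon)|+1+L\sqrt K$. For $L\ge1$, the separate fits then satisfy the Lipschitz constraints between the cubes, so they form the joint fit.

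Let $n_k$ and $\Delta_k$ be the sample size and lost mass in $Q_k$. Then $\bar\tau_n=n_1/n$ and
$$\frac{\widehat\tau}{1-\Delta}-\bar\tau_n=-\frac{n_1n_2}{n^2}\cdot\frac{\Delta_1-\Delta_2}{1-\Delta}.\tag{16}$$

Condition on $n_1,n_2\ge n/3$. Theorem 4.1 holds along every admissible sequence of radii, so its probability bounds are uniform in the radius. Hence there is $c_2\in(0,1)$, depending only on $K$, such that $\Delta_1\ge c_2\rho_n$ with probability at least $7/8$ for large $n$. Put $\epsilon=c_2/4$.

If $\ell_n=1$, we use that every control weight is at least one. This bounds $\Delta_2$ by the treated fraction in $Q_2$, which is at most $c_2/2=c_2\rho_n/2$ with probability tending to one.

If $\ell_n<1$, rescale $Q_2$ to the unit cube, which changes the radius to $\eta L_n\to\infty$. Theorem 4.1 and (13) give
$$\mathbb E[\Delta_2]\le C_\epsilon\rho(3\eta\ell_n)\le C_\epsilon\sqrt{3\eta}\,\rho_n.$$
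For a small fixed $\eta$, Markov's inequality gives $\Delta_2\le c_2\rho_n/2$ with probability at least $7/8$.

In both cases, (16) proves the claim with $c=c_2/10$. ∎

### E.3 Proof of Proposition 4.4

Write $\rho=\rho_{n,\beta}$, and define $G$ using $\mathcal F_L^\beta$ and $f_0=0$. The hypothesis is equivalent to $L^{K/\beta}\rho\to0$.

*Upper bound for the gain.* First minimize over $\mathcal F_L^\beta\cap\{\|f\|_\infty\le1\}$. On this class the loss is Lipschitz in $f$, and $R(f)=\mathbb E[\widehat R(f)]=\mathbb E[\cosh f(X)]$ satisfies $R(f)-R(0)\ge c\|f\|_2^2$. Also $\widehat R(0)=R(0)$.

We use two facts from van der Vaart and Wellner (1996, Theorem 2.7.1 and Lemma 3.4.2). The supremum-norm entropy of $\mathcal F_L^\beta$ at scale $t$ is at most $C(L/t)^{K/\beta}$. For a uniformly bounded class with second moments at most $\delta^2$ and bracketing integral $J$, the expected supremum of the empirical process is at most $CJ(1+J/(\delta^2\sqrt n))$. Here $J\le CL^{K/(2\beta)}\delta^{1-K/(2\beta)}$. Thus, over our class and for $\sqrt\rho\le\delta\le1$,
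$$\mathbb E\sup_{\|f\|_2\le\delta}|\widehat R(f)-R(f)|\le C\delta^2(\sqrt\rho/\delta)^{1+K/(2\beta)}.$$
Markov's inequality on dyadic shells shows that the restricted minimizer has squared $L_2$ norm $O_p(\rho)$ and gain $O_p(\rho)$.

Taylor expansion on a cube of side $t\le1$, together with the equivalence of norms on polynomials of bounded degree, gives $\|f\|_\infty\le C(t^{-K/2}\|f\|_2+Lt^\beta)$ on $\mathcal F_L^\beta$. Optimizing $t$ bounds the supremum norm of the restricted minimizer by
$$O_p\big((L^{K/\beta}\rho)^{\beta/(2\beta+K)}\big)=o_p(1).$$
With probability tending to one, the restriction is therefore inactive, and by convexity this function minimizes over all of $\mathcal F_L^\beta$. Hence $G(L)=O_p(\rho)$. Small constant shifts are feasible, so $\sum_is_iw_i=0$.

*Lower bound for the gain.* Use cells of side $a$ with $m=na^K\asymp1/\rho$, so that $La^\beta\asymp m^{-1/2}$. Let $\psi_Q$ be a fixed smooth bump rescaled to the interior of $Q$. For a small constant $\theta$, every function $\theta La^\beta\sum_Q\pm\psi_Q$ belongs to $\mathcal F_L^\beta$.

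The second and fourth moments of $\sum_is_i\psi_Q(X_i)$ are of order $m$ and $m^2$, so its expected absolute value is at least $c\sqrt m$. Thus $n^{-1}\sum_Q|\sum_is_i\psi_Q(X_i)|$ has mean at least $cm^{-1/2}$. By the Efron–Stein inequality, its variance is at most $C/n=o(1/m)$. Choosing the best signs in (8), and then a small $\theta$, gives $G(L)\ge c\rho$ with probability tending to one. The constant does not depend on the sequence of radii. In particular, for each fixed $A>1$, we have $G(AL)\ge cA^{2K/(2\beta+K)}\rho$ with probability tending to one.

*The lost mass.* Put $I=n^{-1}\sum_is_iw_i\widehat f_i$. By the first-order condition, $I$ is the maximum of $n^{-1}\sum_is_iw_if(X_i)$ over $\mathcal F_L^\beta$. Convexity gives
$$\frac{G(AL)-G(L)}{A-1}\le I\le G(L).$$
Choosing $A$ as in (14) shows that $I\asymp_p\rho$. Finally,
$$\sum_is_iw_i\widehat e_i=|\mathcal G_1|-\sum_{j\in\mathcal G_0}(w_j-1)=n\Delta.$$
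Since $\Lambda(t)=1/2+t/4+O(|t|^3)$ and $\sum_is_iw_i=0$,
$$\Delta=\frac I4+O\Big(\|\widehat f\|_\infty\cdot\frac1n\sum_i\widehat f_i^{\,2}\Big).$$
By (9), $n^{-1}\sum_i\widehat f_i^{\,2}\le CG(L)$ when $\|\widehat f\|_\infty\le1$. The remainder is therefore $o_p(\rho)$. ∎

### E.4 Proof of Theorem 5.1

Applying Theorem 3.1(i) to $\mu_0(d,\cdot)-\widehat\mu(d,\cdot)$ gives the deterministic bound
$$\Big|\widetilde\tau-\bar\tau_n-\frac1n\sum_is_i\widetilde w_i\varepsilon_i\Big|\le2\zeta_nW.$$
The first claim follows from (15) and Theorem 4.1. It extends to larger radii chosen from the covariates and treatments, because $W$ is nonincreasing and (6) is uniform in $L$.

Now suppose that $\ell_n\to0$. By (9) and Lemma D.1, $n^{-1}\sum_i\Gamma(s_iv_i)=o_p(1)$. The function $\Gamma$ is bounded away from zero outside every neighborhood of zero. Hence, for each $\eta>0$, the fraction of units with $|v_i|>\eta$ is $o_p(1)$.

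Since $w_i-|\xi_i|=\alpha_i(\exp(-s_iv_i)-1)$, the Cauchy–Schwarz inequality and (6) give $n^{-1}\sum_i(s_iw_i-\xi_i)^2=o_p(1)$. Theorem 3.1(ii) gives $n^{-1}\sum_i(\widetilde w_i-w_i)^2\le2\Delta=o_p(1)$. The conditional variance of $n^{-1/2}\sum_i(s_i\widetilde w_i-\xi_i)\varepsilon_i$ therefore tends to zero in probability. We conclude that
$$\sqrt n(\widetilde\tau-\tau_0)=\frac1{\sqrt n}\sum_{i=1}^n\big(h_0(D_i,X_i)\varepsilon_i+\tau_0(X_i)-\tau_0\big)+o_p(1).$$
The summands are i.i.d. and centered with variance $V^*$, so the central limit theorem completes the proof. ∎
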